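# Beyond Heisenberg Scaling in Quantum Probe Tomography: Learning the Field of a Cold Ferromagnet

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum probe tomography, introduced by Chen, Cotler, and Huang, asks for the parameters of a many-body Hamiltonian given access to one site of a thermal state. Their algorithm reaches accuracy $\varepsilon$ at cost $\mathrm{poly}(1/\varepsilon)$, and they propose the Heisenberg scaling $1/\varepsilon$ as the optimal target. We show that one probe can do quadratically better on a standard subfamily of their Hamiltonians.

For the Heisenberg ferromagnet on the two-dimensional square lattice, with unknown coupling and field of order one, we estimate the field strength with polylogarithmically many experiments and total evolution time $\widetilde O(\varepsilon^{-1/2})$. The protocol needs a lattice of side at least $3/\varepsilon$, inverse temperature $4\log(1/\varepsilon)$, and instantaneous pulses on the probed qubit. We prove a matching $\Omega(\varepsilon^{-1/2})$ lower bound on the number of experiments plus the evolution time, valid for all temperatures and lattice sizes. In one and three dimensions the protocol takes time $\widetilde O(\varepsilon^{-2/3})$. By contrast, learning a smoothed member of the full twelve-parameter family costs $\Omega(1/\varepsilon)$ on lattices of every size.

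## 1 Introduction

The cost of learning a Hamiltonian is usually measured by the time for which it must evolve. With control over every qubit, a local Hamiltonian can be learned to accuracy $\varepsilon$ in time proportional to $1/\varepsilon$ [HTFS23]. This *Heisenberg scaling* is optimal when the coefficients are independent, because changing one of them by $\varepsilon$ moves the state by $O(\varepsilon t)$ in time $t$.

Many experiments reach only a small part of the system. Chen, Cotler, and Huang [CCH25] formalized this situation as *quantum probe tomography*. The experimenter can:

- prepare the Gibbs state at a chosen inverse temperature;
- let the system evolve under its own Hamiltonian;
- operate on one fixed qubit.

They learn generic translation-invariant nearest-neighbor Hamiltonians on square lattices, up to inversion, at cost $\mathrm{poly}(1/\varepsilon)$. They leave open how far the dependence on $\varepsilon$ can be reduced, and suggest Heisenberg scaling as the goal.

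In their setting, however, the usual argument for the optimality of $1/\varepsilon$ does not apply. Each parameter is repeated throughout an arbitrarily large lattice, so changing it by $\varepsilon$ is a large perturbation. Whether a single probe can profit from this repetition is unclear. It cannot address the other spins or switch off their interactions, and the excitations it emits normally travel away for good. This leads to the question:

> *How precisely can one probe measure a parameter shared by an entire lattice?*

We answer it, up to logarithmic factors, for the field strength of the two-dimensional Heisenberg ferromagnet. On large lattices, with the temperature free to choose, the optimal cost is $\widetilde\Theta(\varepsilon^{-1/2})$. We also show that $1/\varepsilon$ remains a lower bound for the complete twelve-parameter task of [CCH25].

## 2 Results

### 2.1 Setting

#### 2.1.1 Computational Model

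The lattice is the torus $(\mathbb Z/L\mathbb Z)^D$, with $D\in\{1,2,3\}$ and $L\ge3$. The probe is at site $\mathbf 0$.

In an *experiment*, the learner chooses $\beta\ge0$ and a duration $t$, and receives $\rho_\beta\propto e^{-\beta H}$. It then interleaves quantum instruments at $\mathbf 0$ with evolution under $H$ for a total time $t$. Each experiment may depend on the outcomes of earlier ones. The *cost* of a protocol is the worst-case value of

$$\mathcal T=\text{number of experiments}+\text{total evolution time}.$$

As in [CCH25], probe operations take no time. Our lower bounds also allow the probe an arbitrary quantum memory within each experiment. Our protocol uses no such memory.

#### 2.1.2 The Heisenberg Ferromagnet

The twelve-parameter family of [CCH25] is

$$H_\lambda=\sum_{\langle x,y\rangle}\sum_{a,b=1}^3J_{ab}\,\sigma^a_x\sigma^b_y+\sum_x\sum_{a=1}^3h_a\sigma_x^a,\qquad \lambda=\big((J_{ab}),\mathbf h\big).\tag{1}$$

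Let $n_x=(1-Z_x)/2$ count the flipped spins, or *magnons*, at $x$, and let $N=\sum_xn_x$. We study

$$H_{J,\omega}=J\sum_{\langle x,y\rangle}(1-\mathrm{SWAP}_{xy})+\omega N,\qquad J,\omega\in[1,2].\tag{2}$$

Up to a constant, this is (1) with $J_{ab}=-\frac J2\delta_{ab}$ and $\mathbf h=(0,0,-\omega/2)$.

### 2.2 End-to-End Learning Guarantee

Put $\alpha=1/2$ if $D=2$, and $\alpha=2/3$ if $D\in\{1,3\}$.

**Theorem 1.** *Let $\varepsilon$ be sufficiently small and $L\ge3/\varepsilon$. There is a protocol that, for all unknown $J,\omega\in[1,2]$ in (2), estimates $\omega$ to within $\varepsilon$ with probability at least $1-\varepsilon$. It uses $\mathrm{polylog}(1/\varepsilon)$ experiments at $\beta=4\log(1/\varepsilon)$, and total evolution time*

$$\varepsilon^{-\alpha}\,\mathrm{polylog}(1/\varepsilon).$$

*Each experiment consists of $\mathrm{poly}(1/\varepsilon)$ unitary pulses and one final measurement, all on the probed qubit.*

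In particular, the whole Hamiltonian in the linear family $\{\omega H_{1,1}:\omega\in[1,2]\}$ is learned at this cost. The protocol does not depend on $L$, so it makes no use of signals returning around the torus.

The intuition is as follows. A drive at a frequency $\delta$ below the magnon band cannot radiate. Instead it binds a cloud of magnons of radius $\delta^{-1/2}$, which in two dimensions can hold about $1/\delta$ of them. The protocol uses this cloud in three stages.

1. *Grow the cloud.* Put the probe in a superposition and drive its neighbors, so that the two branches bind different numbers of magnons.
2. *Reabsorb it.* Turn the drive off smoothly after a time $T\approx1/\delta$. The lattice returns to its ground state. The probe keeps a relative phase whose derivative in $\omega$ is about $T/\delta\approx T^2$.
3. *Refine.* Measure the phase, update the estimate of $\omega$, and move the drive closer to the band edge.

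The difficulty lies in Stage 2. Polynomially many interacting magnons must all be reabsorbed, in a time only polylogarithmically longer than the inverse gap $1/\delta$. We write the driven state as an exponential and control the magnon interactions by an entropy estimate for the exclusion process (Lemma 8).

### 2.3 Lower Bounds

Let $\bar D=\max(2,D)$.

**Theorem 2.** *Suppose $J=1$ is known in (2). Every protocol that estimates $\omega$ to within $\varepsilon$ with probability at least $2/3$ has cost $\Omega(\varepsilon^{-1/\bar D})$, uniformly in $L$ and in the temperatures used. This holds even if success is required only on average over $\omega$ uniform in a subinterval of $[1,2]$ of length at least $30\varepsilon$.*

Thus the exponent $1/2$ is optimal for $D=2$, and randomizing the field does not change it. The gain does not extend to all twelve parameters, because the probe sees a global spin rotation only as a rotation of itself.

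**Proposition 3.** *Fix $\bar\lambda\in\mathbb R^{12}$ and $\sigma>0$, and draw $\lambda\sim\mathcal N(\bar\lambda,\sigma^2I)$ in (1). Estimating $\mathbf h$ entrywise to within $\varepsilon$ with probability at least $2/3$ costs $\Omega_{\bar\lambda,\sigma}(1/\varepsilon)$ as $\varepsilon\to0$, uniformly in $L$ and in the temperatures used.*

## 3 Discussion

Probe tomography has no single precision exponent. Reconstructing a generic member of (1) costs at least $1/\varepsilon$. The field strength of the planar ferromagnet costs $\widetilde\Theta(\varepsilon^{-1/2})$, because the probe can recruit the surrounding spins as sensors. This is consistent with the metrological bound $\varepsilon\gtrsim1/(nT)$ for $n$ spins [GLM06], since the number of recruited spins grows with $T$.

Theorem 1 is asymptotic. Its logarithmic factors are large and have not been optimized. It also uses fast pulses and $\exp(O(\log^2(1/\varepsilon)))$ classical arithmetic operations, whereas the algorithm of [CCH25] uses one control channel per experiment and polylogarithmic post-processing.

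Several questions remain open. Our bounds place the optimal exponent in $[1/2,2/3]$ for $D=1$ and in $[1/3,2/3]$ for $D=3$. We do not know whether the ferromagnet allows a gain at fixed positive temperature. It would also be interesting to learn a rotation-invariant quantity, such as the spectral gap, faster than $1/\varepsilon$ on an open subset of (1).

# Appendices

**Roadmap for Appendices.** Section A reviews earlier work. Section B reduces the experiment to a driven ferromagnet on a punctured box. Section C proves that the magnon cloud is reabsorbed, and Section D deduces Theorem 1. Section E proves the lower bounds.

## A Related Work

The closest work is [CCH25], whose model and Hamiltonian family we use. Liu et al. [L+26] recently obtained Heisenberg scaling with one measurable qubit and single-qubit control throughout the system. Their matching precision lower bound varies one coefficient at a time, so it does not cover shared parameters. Kiukas, Yuasa, and Burgarth [KYB17] use local control of a spin chain to estimate a parameter at its far end, where Heisenberg scaling is the limit.

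Precision better than $1/T$ is known with other resources. These include time-dependent signals [PJ17], harmonic oscillators with engineered couplings [S+20], and continuously monitored critical systems [IYHP21]. Using nearby spins to amplify a probe's signal is an idea of Goldstein et al. [G+11]. McIntyre et al. [MZKL25] study sensing with a qubit coupled to one bosonic magnon mode, and Chu, Li, and Cai [CLC23] bound many-body metrology using light cones. To our knowledge, a cost below $1/\varepsilon$ had not been proved for an arbitrarily large, static, interacting qubit lattice controlled and measured at only one site.

Our proofs build on several established ideas:

- The exponential ansatz is the coupled-cluster or Kirkwood–Thomas ansatz [KT83, BDL08], usually applied to weakly interacting spins.
- Our expansion in time derivatives follows superadiabatic theory [Nen93, BDF17]. The standard general adiabatic bounds [JRS07] lose powers of the gap that we cannot afford.
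- The relation between the ferromagnet and random stirring is classical [Tót93], and bounding gradients by entropy goes back to Nash [Nas58].
- The pulse sequences use standard Hamiltonian averaging, as in [HTFS23].
- The lower bound uses the quantum Lee–Yang theorem [Asa70, SF71]; see [WBGL26] for a recent account.

## B Preliminaries

**Basic notation.** Logarithms are natural, and $B_r$ is the sup-norm ball of radius $r$ about $\mathbf 0$. Unless indicated, implied constants and $c,c_1>0$ depend only on $D$. For the upper bound, $\varepsilon$ is sufficiently small and

$$m=\lceil\log(1/\varepsilon)\rceil,\qquad \Gamma=B_{\lceil1/\varepsilon\rceil}\setminus\{\mathbf 0\}.$$

Let $\mathcal L=\sum(1-\mathrm{SWAP}_{xy})$, summed over the bonds of $\Gamma$. On one-magnon states, $\mathcal L$ is the graph Laplacian $\Delta\succeq0$ of $\Gamma$. In Sections B–D, $N$ counts the magnons in $\Gamma$. The *vacuum* is the state with no magnons, and $y\sim\mathbf 0$ ranges over the $2D$ neighbors of the probe.

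### B.1 Locality and Control

After purification, an experiment consists of unitaries on the probe and a memory, interleaved with evolution and followed by a measurement of the memory. Each event has probability $\mathrm{tr}(E\rho_\beta)$ for some lattice operator $0\preceq E\preceq1$. We use the Lieb–Robinson bound in its form that is independent of on-site dynamics.

**Fact 4** ([LR72]; [NSY19, Section 3]). *Consider an experiment of duration $t$ on (2). Define $E_r$ like $E$, but with all Hamiltonian terms not contained in $B_r$ removed. Then $E_r$ is supported in $B_r$ and $\|E-E_r\|=O(e^{c_1t-r})$, uniformly in the probe operations.*

Define $\vec b=J\sum_{y\sim\mathbf 0}\vec\sigma_y+(0,0,\omega)$.

**Lemma 5.** *Let $L\ge3/\varepsilon$ and $\beta=4\log(1/\varepsilon)$. In any experiment of duration at most $2\varepsilon^{-3/4}$, replacing the lattice by $\Gamma\cup\{\mathbf 0\}$ and $\rho_\beta$ by the vacuum changes probabilities by $O(\sqrt\varepsilon)$. With the same error, $\mathrm{poly}(1/\varepsilon)$ pulses independent of $J,\omega$ simulate the Hamiltonian*

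$$J\mathcal L+\omega N+Z_{\mathbf 0}\;\vec u(t)\cdot\vec b\tag{3}$$

*for any $O(1)$-Lipschitz function $\vec u$ with $|\vec u|\le1/2$.*

*Proof.* Fact 4 justifies the restriction to the box.

For the state, let $p=\mathrm{tr}(n_x\rho_\beta)$. The partition function is at least $1$, so $\beta\,\mathrm{tr}(H\rho_\beta)$ is at most the entropy of $\rho_\beta$. Since $H\succeq\sum_xn_x$, subadditivity of entropy gives $\beta p\le p\log(e/p)$. Hence $p\le e\varepsilon^4$. The box therefore contains a magnon with probability $O(\varepsilon)$, and its state is $O(\sqrt\varepsilon)$-close to the vacuum.

On the box, $H=J\mathcal L+\omega N-\frac12\vec\sigma_{\mathbf 0}\cdot\vec b$ up to a constant. Fix a unit vector $\vec e$. Conjugate by a probe unitary that takes $\vec e\cdot\vec\sigma_{\mathbf 0}$ to $\mp Z_{\mathbf 0}$, and then average over conjugation by $1$ and $Z_{\mathbf 0}$. The coupling becomes $\pm\frac12Z_{\mathbf 0}\,\vec e\cdot\vec b$. So at each time, (3) is a convex combination of four conjugates of $H$, with weights and unitaries determined by $\vec u(t)$. All norms are $\mathrm{poly}(1/\varepsilon)$, so the first-order product formula reaches error $\varepsilon$ in $\mathrm{poly}(1/\varepsilon)$ steps. ∎

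### B.2 Green Function Estimates

Fix a detuning $\delta\in[\varepsilon,1/m]$. Put $\theta=\sqrt\delta$ if $D=1$, and $\theta=1$ otherwise. Let $v$ be the indicator function of the neighbors of $\mathbf 0$.

**Lemma 6.** *The largest entry $G$ of $(\Delta+\delta)^{-1}$ is $O(m/\theta)$. The function $g=(\Delta+\delta)^{-1}v$ satisfies*

$$\langle v,g\rangle\ge c/\theta,\qquad\|g\|_2^2\ge c\,\delta^{D/2-2}.$$

*Proof.* We use the variational formula

$$\langle u,(\Delta+\delta)^{-1}u\rangle=\sup_\varphi\frac{\langle u,\varphi\rangle^2}{\langle\varphi,(\Delta+\delta)\varphi\rangle}.\tag{4}$$

By positive definiteness, the largest entry lies on the diagonal. On an unpunctured box of side $\ell\ge1/\delta$, the cosine eigenbasis bounds each diagonal entry by

$$(2/\ell)^{D}\sum_{k\in\{0,\dots,\ell-1\}^D}\big(\delta+4|k|^2/\ell^2\big)^{-1}.$$

This is $O(\delta^{-1/2})$, $O(\log(1/\delta))$, and $O(1)$ for $D=1,2,3$ respectively.

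For $D=1$, $\Gamma$ consists of two such boxes. For $D\ge2$, extend $\varphi$ to $\mathbf 0$ by copying its value at one neighbor. Any two neighbors are joined in $\Gamma$ by a path of length at most four, so the denominator in (4) grows by at most a constant factor. This bounds $G$.

Next take $\varphi(x)=\chi(\sqrt\delta x)$, where $\chi$ is a fixed smooth bump function equal to $1$ near the origin. Then $(\Delta+\delta)\varphi$ is $O(\delta)$ pointwise and is supported on $O(\delta^{-D/2})$ sites. Hence

$$2D=\langle v,\varphi\rangle=\langle g,(\Delta+\delta)\varphi\rangle\le\|g\|_2\cdot O(\delta^{1-D/4}).$$

To bound $\langle v,g\rangle$, use (4) with this $\varphi$ when $D=1$, and with $\varphi=v$ otherwise. ∎

## C Growing and Reabsorbing a Magnon Cloud

This section analyzes the Hamiltonians

$$J\big(\mathcal L+\mu N+sf(t)V\big),\qquad V=\sum_{y\sim\mathbf 0}(X_y+n_y),\qquad f(t)=a\sin^m(\pi t/T),\tag{5}$$

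on $\Gamma$, for $s=\pm1$, $0\le t\le T$, and $\mu$ close to $\delta$.

### C.1 Exponential Coordinates

Identify the Hilbert space of $\Gamma$ with the commutative algebra $\mathcal A=\mathbb C[z_x:x\in\Gamma]/(z_x^2:x\in\Gamma)$. The monomial $z^S$ is the basis state with magnons on $S$. Thus the vacuum is $1$, and $v=\sum_{y\sim\mathbf 0}z_y$.

For $F=\sum_SF(S)z^S$, let $\|F\|_1=\sum_S|F(S)|$. This norm is submultiplicative. It also bounds the Hilbert-space operator norm of multiplication by $F$.

Let $\partial_x$ be the lowering operator, so that $X_x=z_x+\partial_x$ and $n_x=z_x\partial_x$. For a bond $xy$, write

$$F=F_\circ+z_xF_x+z_yF_y+z_xz_yF_{xy},$$

with coefficients free of $z_x$ and $z_y$. Put $\nabla_{xy}F=F_x-F_y$, so that $(1-\mathrm{SWAP}_{xy})F=(z_x-z_y)\nabla_{xy}F$. Define

$$\begin{aligned}
\mathcal Q(F,F')&=\sum_{\langle x,y\rangle}z_xz_y(\nabla_{xy}F)(\nabla_{xy}F'),\\
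\mathcal P(F,F')&=\sum_{y\sim\mathbf 0}z_y(\partial_yF)(\partial_yF'),\\
\mathcal MF&=\sum_{y\sim\mathbf 0}(1+z_y)\partial_yF-\langle v,F\rangle .
\end{aligned}$$

None of these has a constant term.

**Lemma 7.** *For every $F\in\mathcal A$,*

$$\begin{aligned}
Ne^F&=(NF)\,e^F,\\
\mathcal Le^F&=\big(\mathcal LF+\mathcal Q(F,F)\big)e^F,\\
Ve^F&=\big(v+\langle v,F\rangle+\mathcal MF-\mathcal P(F,F)\big)e^F.
\end{aligned}$$

*Proof.* Write $F=A+z_y\partial_yF$ with $A$ free of $z_y$. Then $e^F=e^A(1+z_y\partial_yF)$, so

$$\partial_ye^F=e^A\partial_yF=\big(\partial_yF-z_y(\partial_yF)^2\big)e^F.$$

Multiplying by $z_y$ gives $n_ye^F=(n_yF)e^F$. This proves the first and third identities.

For a bond, $\nabla_{xy}e^F=e^{F_\circ}\nabla_{xy}F$. Moreover,

$$(z_x-z_y)e^{F_\circ-F}=(z_x-z_y)(1-z_xF_x-z_yF_y)=z_x-z_y+z_xz_y\nabla_{xy}F.$$

Multiply by $(\nabla_{xy}F)e^F$ and sum over bonds. ∎

### C.2 An Entropy Bound on Magnon Interactions

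Let $\mathcal A_m$ be the span of the monomials of degrees $1,\dots,m$. On this space define

$$K=\mathcal L+\delta N,\qquad\|F\|_*=\|KF\|_1.$$

**Lemma 8.** *For $F\in\mathcal A_m$:*

1. $\|F\|_1\le\|NF\|_1\le\|F\|_*/\delta$;
2. $\|\partial_xF\|_1\le mG\,\|F\|_*$ *for every $x\in\Gamma$*;
3. $\sum_{\langle x,y\rangle}\|\nabla_{xy}F\|_1^2\le m^2G\log|\Gamma|\cdot\|F\|_*^2$.

*Proof.* The inequality $\|F\|_1\le\|NF\|_1$ is immediate. Each other claim bounds a seminorm of $F$ by $\|KF\|_1$, after taking a square root in item 3. By the triangle inequality, it suffices to treat $F=K^{-1}z^S$ with $1\le k=|S|\le m$.

The operator $-\mathcal L$ generates a Markov chain on $k$-element sets, the symmetric exclusion process. Hence

$$\pi:=k\delta F=k\delta\int_0^\infty e^{-k\delta t}e^{-t\mathcal L}z^S\,dt$$

is a probability distribution. It is positive exactly on the communicating class of $S$. This gives item 1.

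Let $\rho(x)=\|\partial_xF\|_1=\sum_{S'\ni x}F(S')$. Swapping two sites exchanges the corresponding values of $\rho$. Summing $KF=z^S$ over the sets containing $x$ therefore gives $(\Delta+k\delta)\rho=\mathbf 1_S$. Since $(\Delta+k\delta)^{-1}\le(\Delta+\delta)^{-1}$ entrywise, we get $\rho\le kG$. This gives item 2.

For item 3, fix a bond $xy$. For each set $A$ avoiding $x$ and $y$, put $p_A=F(A\cup\{x\})$ and $q_A=F(A\cup\{y\})$. These numbers are both positive or both zero, and we omit the zero pairs. The logarithmic mean is at most the arithmetic mean, so

$$(p-q)^2\le\tfrac12(p+q)(p-q)\log(p/q).$$

Cauchy–Schwarz and the bound $\rho\le kG$ now give

$$\|\nabla_{xy}F\|_1^2=\Big(\sum_A|p_A-q_A|\Big)^2\le kG\sum_A(p_A-q_A)\log\frac{p_A}{q_A}.$$

Summed over bonds, the last sum equals $\langle\log\pi,\mathcal LF\rangle$, taken over the support of $\pi$. Since $\mathcal LF=z^S-\pi$,

$$\langle\log\pi,\mathcal LF\rangle=\log\pi(S)-\sum_{S'}\pi(S')\log\pi(S')\le\log\binom{|\Gamma|}{k}\le k\log|\Gamma|.\qquad∎$$

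We have $\log|\Gamma|=O(m)$. By Lemmas 6 and 8, there is therefore a number $1\le W=O(m^4/\theta)$ such that, on $\mathcal A_m$,

$$\begin{gathered}
|\langle v,F\rangle|\le W\|F\|_*,\qquad \|\mathcal MF\|_1\le W\|F\|_*,\\
\|\mathcal Q(F,F')\|_1\le W\|F\|_*\|F'\|_*,\qquad\|\mathcal P(F,F')\|_1\le W^2\|F\|_*\|F'\|_*.
\end{gathered}\tag{6}$$

The bound on $\mathcal Q$ uses Cauchy–Schwarz over bonds. For $D\ge2$, these estimates lose no power of $1/\delta$.

### C.3 Returning to the Vacuum

Introduce a variable $\zeta$, which will equal $1/J$. Set $F_k=0$ for $k=0$ and for $k>m$. For all $k\ge1$, let

$$\begin{aligned}
R_k={}&-sfv\,\mathbf 1_{k=1}+\mathrm i\zeta\dot F_{k-1}-sf\,\mathcal MF_{k-1}\\
&-\sum_{i+j=k}\mathcal Q(F_i,F_j)+sf\sum_{i+j=k-1}\mathcal P(F_i,F_j),
\end{aligned}\tag{7}$$

where $i,j\ge1$. For $1\le k\le m$, define recursively $F_k=(\mathcal L+\mu N)^{-1}R_k$. Write $F^{(s)}=\sum_kF_k$ and

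$$\Psi(\mu,\zeta)=\sum_{s=\pm1}\int_0^Tf(t)\,\langle v,F^{(s)}(t)\rangle\,dt.$$

**Proposition 9.** *Let $0\le a\le\theta m^{-5}$ and $m^3/\delta\le T\le\varepsilon^{-3/4}$.*

1. *On the complex domain $|\mu-\delta|\le\delta/2$, $|\zeta|\le2$, the function $\Psi$ is holomorphic and satisfies $|\Psi|\le2aT$. It is real for real arguments.*
2. *For real $\mu$ in this domain and $J\in[1,2]$, evolution under (5) takes the vacuum to $e^{-\mathrm i\phi_s}$ times the vacuum, up to error $O(\varepsilon)$. The phases are real, and $\phi_+-\phi_-=J\,\Psi(\mu,1/J)$.*

*Proof.* **Structure of the terms.** Induction on (7) shows that, for $k\le m$:

- $F_k$ has no constant term and has degree at most $k$ in $z$;
- $F_k$ is a trigonometric polynomial in $\pi t/T$ of degree at most $km$;
- $F_k$ vanishes to order at least $m-k+1$ at $t=0$ and at $t=T$;
- $F_k$ is holomorphic in $(\mu,\zeta)$, and $F_k(T-t)=\overline{F_k(t)}$ when $\mu,\zeta$ are real.

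**Size of the terms.** Measure a trigonometric polynomial by the sum of the norms of its Fourier coefficients. This dominates the supremum over $t$, preserves (6), and gives $f$ the norm $a$.

By Lemma 8(1), the operator $(\mu-\delta)NK^{-1}$ has $\ell^1$ norm at most $1/2$. Since $\mathcal L+\mu N=\big(1+(\mu-\delta)NK^{-1}\big)K$, we obtain $\|F_k\|_*\le2\|R_k\|_1$. The same lemma gives

$$\|\zeta\dot F_k\|_1\le\frac{2\pi m^2}{T\delta}\|F_k\|_*\le\frac{2\pi}m\|F_k\|_*.$$

Let $\kappa=\max(2\pi/m,\,6aW)=O(1/m)$ and $d_k=2W\|R_k\|_1$, with $d_0=0$. Then $W\|F_k\|_*\le d_k$, and (6) and (7) yield

$$d_k\le2\Big(\kappa\mathbf 1_{k=1}+2\kappa d_{k-1}+\sum_{i+j=k}d_id_j+\kappa\sum_{i+j=k-1}d_id_j\Big).$$

The partial sums $y_k=\sum_{j\le k}d_j(32\kappa)^{-j}$ therefore satisfy

$$y_k\le\tfrac1{16}+\tfrac18y_{k-1}+\tfrac{33}{16}y_{k-1}^2.$$

By induction, $y_k\le1/8$ for all $k$. For small $\varepsilon$ we have $32\kappa\le e^{-2}$, so

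$$\sum_kd_k\le1,\qquad\sum_{k>m}\|R_k\|_1\le e^{-2m}\le\varepsilon^2.$$

The first bound gives $|\langle v,F^{(s)}\rangle|\le1$. Together with the reflection symmetry of the $F_k$, this proves item 1.

**Comparison with the true evolution.** Set $\zeta=1/J$ and

$$\phi_s(t)=sJ\int_0^tf\,\langle v,F^{(s)}\rangle\,dt',\qquad\psi(t)=e^{-\mathrm i\phi_s(t)}e^{F^{(s)}(t)}.$$

Lemma 7 and (7) give the exact identity

$$\big(\mathcal L+\mu N+sfV-\mathrm i\zeta\partial_t\big)\psi=-\Big(\sum_{k>m}R_k\Big)\psi.$$

Thus $\psi$ solves the Schrödinger equation for (5) with an additional, possibly non-Hermitian, term of operator norm at most $2\varepsilon^2$. By Duhamel's formula and Grönwall's inequality, $\psi(T)$ differs from the true evolution of $\psi(0)$ by at most $e^{2\varepsilon^2T}-1=O(\varepsilon)$.

Finally, $F^{(s)}(0)=F^{(s)}(T)=0$, so $\psi(0)=1$ and $\psi(T)=e^{-\mathrm i\phi_s(T)}$. The reflection symmetry makes $\phi_s:=\phi_s(T)$ real. ∎

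## D Proof of the Learning Guarantee

### D.1 Sensitivity of the Phase

**Lemma 10.** *Let $\delta\ge\varepsilon^{2/3}$ and $\zeta\in[1/2,1]$. There are $a,T$ satisfying the hypotheses of Proposition 9 such that*

$$T\le4m^{42}/\delta,\qquad aT\le m^{35}/\delta,\qquad|\partial_\mu\Psi(\delta,\zeta)|=m^{20}\delta^{-1/\alpha}.$$

*Proof.* Let $\Psi_k$ be the contribution of $F_k$ to $\Psi$, and let $g_\mu=(\Delta+\mu)^{-1}v$. Then $F_1=-sfg_\mu$, so $\Psi_1=0$. Next,

$$R_2=-\mathrm is\zeta\dot fg_\mu+f^2\mathcal Mg_\mu-f^2\mathcal Q(g_\mu,g_\mu).$$

The first term cancels in the sum over $s$. The last is homogeneous of degree two, so it does not contribute to $\langle v,F_2\rangle$. By the symmetry of the box, $g_\mu$ is constant on the neighbors of $\mathbf 0$, and hence $\mathcal Mg_\mu=\langle v,g_\mu\rangle v/(2D)$. Therefore

$$\Psi_2=\frac{\langle v,g_\mu\rangle^2}D\int_0^Tf^3\,dt,\qquad\partial_\mu\Psi_2\big|_{\mu=\delta}=-\frac2D\langle v,g\rangle\|g\|_2^2\int_0^Tf^3\,dt.$$

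We must rule out cancellation by the higher orders. For $0<\xi\le1$, take

$$a=\xi\theta m^{-5},\qquad T=m^{40}/(\xi\delta).$$

By (7), $F_k$ is proportional to $\xi^k$ when viewed as a function of $t/T$. The product $aT$ does not depend on $\xi$. Hence $\partial_\mu\Psi(\delta,\zeta)=\xi^2P(\xi)$ for a real polynomial $P$ of degree at most $m$.

The value $P(0)$ comes from $\Psi_2$ alone. Lemma 6 and the bound $\int_0^1\sin^{3m}(\pi\tau)\,d\tau\ge c/\sqrt m$ give

$$|P(0)|\ge c\,m^{24.5}\,\theta^2\delta^{D/2-3}=c\,m^{24.5}\delta^{-1/\alpha}.$$

Markov's polynomial inequality states that $\max_{[0,1]}|P'|\le2m^2\max_{[0,1]}|P|$. So some $\xi\in[1/(4m^2),1]$ satisfies $|P(\xi)|\ge\frac12\max_{[0,1]}|P|$. For this $\xi$ and small $\varepsilon$,

$$|\partial_\mu\Psi(\delta,\zeta)|\ge\frac{|P(0)|}{32m^4}\ge m^{20}\delta^{-1/\alpha},\qquad T\le\frac{4m^{42}}\delta\le\varepsilon^{-3/4}.$$

Now keep $T$ fixed and decrease $a$. The derivative is continuous in $a$ and vanishes at $a=0$, so it attains the required modulus. ∎

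### D.2 The Interferometer

Let $\omega_{\rm loc}=\omega+2DJ$, the vacuum eigenvalue of the third component of $\vec b$. Given $a$, $T$, and a drive frequency $\nu=O(1)$, rotate the probe to $|+\rangle$. Then simulate (3) for two consecutive periods of length $T$, with $t$ measured from the start of each period.

1. In the first period, use $\vec u=f(t)\,(0,0,\tfrac12)$. The region $\Gamma$ stays in the vacuum, and the probe evolves under $\frac12f\omega_{\rm loc}Z_{\mathbf 0}$.
2. In the second period, use $\vec u=f(t)\,(\cos\nu t,-\sin\nu t,-\tfrac12)$.

In the frame rotating with $e^{-\mathrm i\nu tN}$, the Hamiltonian of the second period is

$$J\big(\mathcal L+\mu N+Z_{\mathbf 0}fV\big)-\tfrac12f\omega_{\rm loc}Z_{\mathbf 0},\qquad\mu=\frac{\omega-\nu}J.$$

Its last term cancels the first period, and the change of frame fixes the vacuum. Whenever Proposition 9 applies, the probe therefore ends within $O(\sqrt\varepsilon)$ of

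$$\frac{|0\rangle+e^{\mathrm i\Phi(\omega,J)}|1\rangle}{\sqrt2},\qquad\Phi(\omega,J)=J\,\Psi\Big(\frac{\omega-\nu}J,\frac1J\Big).\tag{8}$$

### D.3 Proof of Theorem 1

**Initialization.** With $\vec u=(0,0,\frac12)$, the probe precesses at frequency $\omega_{\rm loc}$. Measure both quadratures $O(m)$ times at each of a doubling sequence of durations, as in robust phase estimation [KLY15]. Except with probability $O(m\varepsilon^2)$, this gives

$$|\hat\omega_{\rm loc}-\omega_{\rm loc}|\le m^{-40}\varepsilon^\alpha.$$

It takes $O(m^2)$ experiments and time $O(m^{41}\varepsilon^{-\alpha})$.

Next, flip the probe and let the system evolve freely for a short time $t$. The probe is still flipped with probability $1-2DJ^2t^2+O(t^3+\sqrt\varepsilon)$. Take $t$ to be a small constant multiple of $m^{-100}$, and repeat $\mathrm{poly}(m)$ times. Except with probability $\varepsilon^2$, this determines $J$ well enough to estimate $\omega=\omega_{\rm loc}-2DJ$ to within $m^{-100}$.

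**Halving the error.** Suppose we know $\hat\omega\in[1,2]$ with $|\omega-\hat\omega|\le w$, where $\varepsilon\le w\le m^{-100}$. Let $\hat J$ be $(\hat\omega_{\rm loc}-\hat\omega)/(2D)$, clipped to $[1,2]$. Set

$$\delta=(m^{20}w)^\alpha,\qquad\nu=\hat\omega-\hat J\delta.$$

Then $\varepsilon^\alpha\le\delta\le m^{-40}$ and $w\le m^{-20}\delta^{3/2}\le m^{-40}\delta$. Consequently,

$$|J-\hat J|\le m^{-40}\delta,\qquad w^2/\delta^2\le m^{-40}\delta.\tag{9}$$

Choose $a,T$ by Lemma 10 with $\zeta=1/\hat J$. Then $\partial_\omega\Phi(\hat\omega,\hat J)=\pm1/w$, with a known sign.

Consider the complex polydisc $|\omega'-\hat\omega|\le\delta/10$, $|J'-\hat J|\le1/10$. On it, the arguments of $\Psi$ in (8) lie in the domain of Proposition 9. So $\Phi$ is holomorphic there and bounded by $5m^{35}/\delta$. Cauchy's estimates and (9) give

$$\begin{aligned}
\Phi(\omega,J)-\Phi(\hat\omega,\hat J)&=\pm\frac{\omega-\hat\omega}w+O\Big(\frac{m^{35}}\delta\Big(|J-\hat J|+\frac{w^2}{\delta^2}\Big)\Big)\\
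&=\pm\frac{\omega-\hat\omega}w+O(m^{-5}).
\end{aligned}$$

The learner can compute $\Phi(\hat\omega,\hat J)$. It can therefore measure the state (8) along an axis for which the mean outcome is $\sin((\omega-\hat\omega)/w)+o(1)$.

With $O(m)$ repetitions, it estimates this sine to within $1/10$, except with probability $\varepsilon^2$. Since $\cos x>1/2$ on $[-1,1]$, this determines $\omega$ to within $w/2$. Clip the new estimate to $[1,2]$.

**Cost.** After $O(m)$ rounds the error is at most $\varepsilon$. The rounds use $O(m^2)$ experiments, each of duration at most $8m^{42}\varepsilon^{-\alpha}$. The total failure probability is $O(m\varepsilon^2)\le\varepsilon$. The classical work is dominated by evaluating (7), which is linear algebra in dimension $|\Gamma|^{O(m)}=\exp(O(m^2))$. ∎

## E Proofs of the Lower Bounds

In this section $N$ counts the magnons on the whole torus. In Sections E.1 and E.2, $J=1$, and $\rho_\omega$ is the Gibbs state of $H_{1,\omega}$ at the chosen $\beta$. Both the initial state and the dynamics depend on $\omega$, and we bound their contributions separately.

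### E.1 Information in the Gibbs State

We use three published results.

- **High-temperature clustering** [KGKRE14, Theorem 2, applied to (2)]. There is $\beta_0>0$, depending only on $D$, with the following property. For $\beta\le\beta_0$ and $A$ supported on $B$, the covariance of $A$ and $n_x$ in $\rho_\omega$ is $O(\|A\|e^{-c\,\mathrm{dist}(x,B)})$.
- **Lee–Yang property** [Asa70, SF71]. The polynomial $\sum_{S,S'}\langle S|e^{-\beta H_{1,0}}|S'\rangle\,u^Su'^{S'}$ has no zeros in the open unit polydisc.
- **Asano contraction** [Asa70]. If $a_0+a_1u+a_2u'+a_3uu'$ is nonzero for all $|u|,|u'|<1$, then $a_0+a_3z$ is nonzero for all $|z|<1$.

**Lemma 11.** *Let $A$ be supported on a nonempty set $B$. Then $|\mathrm{tr}(A\,\partial_\omega\rho_\omega)|=O(|B|\,\|A\|)$, uniformly in $L$, $\beta\ge0$, and $\omega\in[1,2]$.*

*Proof.* Assume $\|A\|=1$. Since $N$ commutes with $H$, the derivative equals $-\beta\sum_x\mathrm{Cov}(A,n_x)$. Clustering therefore settles the case $\beta\le\beta_0$.

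Let $\beta\ge\beta_0$, and let $\omega$ be complex with $\mathrm{Re}\,\omega\ge1/2$. Put

$$z=e^{-\beta\omega},\qquad M=\mathrm{tr}_{B^c}\big(e^{-\beta H_{1,0}}z^{N_{B^c}}\big),$$

where $N_{B^c}$ counts the magnons outside $B$. Contracting at each site outside $B$ shows that $\sum_{S,S'}M_{SS'}u^Su'^{S'}$ is zero-free in the unit polydisc. Contracting at the remaining sites shows the same for $\sum_SM_{SS}u^S$.

A multi-affine polynomial $P$ that is zero-free in the unit polydisc satisfies

$$\prod_i(1-|u_i|)\le|P(u)/P(0)|\le\prod_i(1+|u_i|)$$

there, as one sees by changing one variable at a time. The upper bound and Cauchy's estimate give $|M_{SS'}|\le4^{|B|}|M_{\emptyset\emptyset}|$. The lower bound gives $|\mathrm{tr}(Mz^{N_B})|\ge(1-|z|)^{|B|}|M_{\emptyset\emptyset}|>0$. Hence

$$q(\omega)=\frac{\mathrm{tr}(AMz^{N_B})}{\mathrm{tr}(Mz^{N_B})}$$

is holomorphic and satisfies $|q|\le\big(16/(1-e^{-\beta_0/2})\big)^{|B|}$. For real $\omega$ it equals $\mathrm{tr}(A\rho_\omega)$, so there $|q|\le1$.

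Fix $\omega_0\in[1,2]$. Apply the two-constants theorem to the upper and lower half-discs of radius $1/2$ about $\omega_0$. Seen from distance $\eta\le1/4$ of the center, the semicircle has harmonic measure $O(\eta)$. So $\log|q|\le O(|B|\eta)$ at that distance. Cauchy's estimate with $\eta=1/(4|B|)$ gives $|q'(\omega_0)|=O(|B|)$. ∎

### E.2 Proof of Theorem 2

Fix an experiment of duration $t$ and an event. Its probability is $\mathrm{tr}(E_\omega\rho_\omega)$.

**The state.** Let $r_0=\lceil c_1t\rceil$, and write $E_\omega=E_{r_0}+\sum_{r\ge r_0}(E_{r+1}-E_r)$. Fact 4 and Lemma 11 give

$$|\mathrm{tr}(E_\omega\,\partial_\omega\rho_\omega)|=O\Big((1+r_0)^D+\sum_{r\ge r_0}(1+r)^De^{c_1t-r}\Big)=O\big((1+t)^D\big).$$

**The dynamics.** The state $\rho_\omega$ is a mixture of eigenvectors of $N$. Fix one, with eigenvalue $k$, and let $\chi(\tau)$ be the resulting state of the purified experiment at time $\tau$.

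The operator $N'=N-n_{\mathbf 0}$ commutes with all probe operations, and $\|[H,N']\|=\|[H,n_{\mathbf 0}]\|\le2D$. Therefore $\|(N'-k)\chi(\tau)\|\le1+2D\tau$, and so

$$\|(N-k)\chi(\tau)\|\le2+2D\tau.$$

Subtract the irrelevant constant $\omega k$ from $H$. With the initial vector held fixed, Duhamel's formula gives

$$\|\partial_\omega\chi(t)\|\le\int_0^t(2+2D\tau)\,d\tau=2t+Dt^2.$$

Averaging over the mixture yields $|\mathrm{tr}(\rho_\omega\,\partial_\omega E_\omega)|=O((1+t)^2)$.

**Adaptive protocols.** By these two bounds, the outcome distributions of one experiment under $\omega$ and $\omega'$ have total variation distance $O(|\omega-\omega'|(1+t)^{\bar D})$. Couple the two runs of a protocol, one experiment at a time, for as long as their histories agree. Every history satisfies $\sum_i(1+t_i)^{\bar D}\le\mathcal T^{\bar D}$. So the full transcripts have distance $O(|\omega-\omega'|\,\mathcal T^{\bar D})$.

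No output is correct for both $\omega$ and $\omega+3\varepsilon$. Their success probabilities thus sum to at most $1+O(\varepsilon\mathcal T^{\bar D})$. At least four fifths of an interval of length at least $30\varepsilon$ can be partitioned into such pairs. The average success probability is therefore at most $3/5+O(\varepsilon\mathcal T^{\bar D})$. Reaching $2/3$ requires $\mathcal T=\Omega(\varepsilon^{-1/\bar D})$. ∎

### E.3 Proof of Proposition 3

Conjugation by $e^{-\mathrm i\vartheta N}$ sends $H_\lambda$ to $H_{R\lambda}$. Here $R$ is an orthogonal map of $\mathbb R^{12}$ that rotates $(h_1,h_2)$ through an angle of size $\vartheta$.

Unitaries supported away from the probe do not affect its statistics, as observed in [CCH25]. So $H_{R\lambda}$ is indistinguishable from

$$H'=e^{-\mathrm i\vartheta n_{\mathbf 0}}H_\lambda e^{\mathrm i\vartheta n_{\mathbf 0}}.$$

We have $\|H'-H_\lambda\|=O(\vartheta\|\lambda\|)$. At every temperature, the two Gibbs states are conjugate by $e^{-\mathrm i\vartheta n_{\mathbf 0}}$, and hence are $O(\vartheta)$ apart. The coupling argument above bounds the distance between transcripts by $O(\vartheta(1+\|\lambda\|)\mathcal T)$.

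Choose $b=b(\bar\lambda,\sigma)>0$ so that, with probability at least $0.9$, both $\|\lambda\|\le1/b$ and $h_1^2+h_2^2\ge b^2$. Take $\vartheta=4\varepsilon/b$. On this event, and for small $\varepsilon$, no output is correct for both $\lambda$ and $R\lambda$. Writing $p(\lambda)$ for the success probability, we get

$$\mathbb E\big[p(\lambda)+p(R\lambda)\big]\le1.1+O_b(\varepsilon\mathcal T).$$

The laws of $\lambda$ and $R\lambda$ are $o(1)$ apart in total variation as $\varepsilon\to0$. The left side is therefore at least $4/3-o(1)$, which forces $\mathcal T=\Omega_{\bar\lambda,\sigma}(1/\varepsilon)$. ∎
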